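# General Loss Bounds for Universal Sequence Prediction with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions based on a Bayes mixture $\xi$ are known to be almost as good as decisions based on the true distribution $\mu$, provided the loss is bounded. We remove this proviso. To every nonnegative loss on a finite alphabet we attach an explicit function $\Omega(n,H)$ of the horizon and the relative entropy, and show that no scheme can guarantee an excess loss of smaller order. With arbitrary prior weights, the Bayes scheme can miss this order by a factor exponential in the complexity of $\mu$. After a small change of the weights, made without reference to the loss, it attains the order $\Omega$ for all losses at once. An explicit online correction of $\xi$ does the same. Both retain Hutter's bound for bounded losses, with a small increase in the relative entropy. For binary sequences we also characterize the losses for which that bound survives in its original form. The results are applied to a risk-averse gambler.

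## 1 Introduction

### 1.1 Induction and Decisions

A forecast is often made by one party and used by many. A farmer, an insurer and an investor may all consult the same probability of a flood. The forecaster does not know their loss functions, and some of these have no upper bound. A risk-averse investor who stakes almost nothing on the outcome that occurs can lose an arbitrary amount of utility. Can one forecast serve each user about as well as a method designed for that user alone?

### 1.2 Universal Sequence Prediction

Following Solomonoff [1], one replaces the unknown distribution $\mu$ by a mixture $\xi$ in which $\mu$ has weight $w_\mu>0$. Let $\Lambda_\rho$ be the scheme that minimizes the $\rho$-expected loss in each round, and let $L_{n\Lambda_\rho}$ be its total $\mu$-expected loss in $n$ rounds. For losses in $[0,1]$, which may depend on time and on past symbols, Hutter proved

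$$0\le L_{n\Lambda_\xi}-L_{n\Lambda_\mu}\le H_n+\sqrt{4L_{n\Lambda_\mu}H_n+H_n^2},\tag{1}$$

where $H_n\le\ln(1/w_\mu)$ is the relative entropy of $\mu$ and $\xi$ on strings of length $n$. The binary case is in [2], and general finite alphabets are in [3, 4].

Boundedness is the only restriction on the loss in (1). It is also assumed in the general bounds of Merhav and Feder [5] and in the recent high-probability bounds of Frey, Manton and Zhu [6]. Results for the logarithmic loss and for losses with comparable curvature are in [3, 7, 8]. This work covers all nonnegative losses and finds the best possible order for each. Section 5.2 compares it with results on expert advice.

### 1.3 Contents

**Section 2** introduces a second measure of forecast quality, which records how far a probability is underestimated. Theorem 1 controls it by adjusting the prior weights, and Theorem 2 by an online correction.

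**Section 3** contains the main result, Theorem 3, which bounds the excess loss for an arbitrary loss function. Theorem 4 shows that the bound is optimal for every static loss, up to a factor depending only on the alphabet size. Theorem 5 determines how far the form of (1) extends.

**Section 4** treats games of chance with risk aversion. The corrected mixtures reach the winning zone in time linear in $\ln(1/w_\mu)$, while the uncorrected mixture may need exponential time.

**Section 5** discusses related work and open questions.

## 2 Setup and Corrected Mixtures

### 2.1 Strings and Probability Distributions

The alphabet $\mathcal X$ has $k\ge2$ symbols. We write $x_{1:n}=x_1\dots x_n$ and $x_{<t}=x_{1:t-1}$. For a distribution $\rho$ on sequences, $\rho_t=\rho(\cdot\mid x_{<t})$ is its forecast in round $t$, taken to be uniform if $\rho(x_{<t})=0$.

The class $M$ is countable and contains $\mu$. Its mixture is $\xi=\sum_{\nu\in M}w_\nu\nu$, with positive weights summing to one. We put $d_\mu=\ln(1/w_\mu)$. The symbol $\mathbf E$ denotes $\mu$-expectation, and $[\,\cdot\,]$ is an indicator.

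With $D(p\|z)=\sum_xp_x\ln(p_x/z_x)$ and $0/0=0$, define

$$H_n(\rho)=\sum_{t=1}^n\mathbf E\,D(\mu_t\|\rho_t)=\mathbf E\ln\frac{\mu(x_{1:n})}{\rho(x_{1:n})},\qquad N_n(\rho)=\sum_{t=1}^n\mathbf E\max_x\frac{\mu_t(x)}{\rho_t(x)}.$$

Dominance $\xi\ge w_\mu\mu$ gives $\mu_t(x)/\xi_t(x)\le\xi(x_{<t})/(w_\mu\mu(x_{<t}))$. The last ratio has expectation at most $1/w_\mu$. Hence

$$H_n:=H_n(\xi)\le d_\mu,\qquad N_n(\xi)\le n/w_\mu.\tag{2}$$

Our first aim is to remove the factor $1/w_\mu$ without spoiling $H_n$. Replacing the maximum by a sum gives

$$N_n(\rho)\le\mathbf E\sum_{t=1}^n\frac1{\rho_t(x_t)}.\tag{3}$$

### 2.2 Adjusting the Prior Weights

**Theorem 1 (Reweighting).** *For every $n$ and $0<\delta<1$ there are weights $w'_\nu\ge(1-\delta)w_\nu$ on $M$, summing to one, whose mixture $\xi'$ satisfies, for every $\mu\in M$,*

$$H_n(\xi')\le H_n+\ln\frac1{1-\delta},\qquad N_n(\xi')\le\frac{2kn}\delta.$$

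The proof turns a bound on the average over $M$ into a bound for each member, in the spirit of the Kiefer–Wolfowitz theorem on optimal designs [9].

*Proof.* Let $A=\{x_{1:n}:\xi(x_{1:n})>0\}$. Regard the members of $M$ as probability vectors in $\mathbb R^A$, and let $\mathcal C$ be their closed convex hull, which is compact. For $\pi\in\mathcal C$ put

$$\xi^\pi=(1-\delta)\xi+\delta\pi,\qquad F_\pi(x_{1:n})=\sum_{t=1}^n\frac{\xi^\pi(x_{<t})}{\xi^\pi(x_{1:t})}\quad(x_{1:n}\in A).$$

The denominators are bounded away from zero, so $\pi\mapsto F_\pi$ is continuous. Moreover,

$$\delta\langle\pi,F_\pi\rangle\le\langle\xi^\pi,F_\pi\rangle\le\sum_{t=1}^n\sum_{x_{1:t}}\xi^\pi(x_{<t})=kn.$$

Map $\pi$ to the Euclidean projection of $\pi+F_\pi$ onto $\mathcal C$. By Brouwer's theorem this map has a fixed point $\pi$. There $\langle\nu-\pi,F_\pi\rangle\le0$ for all $\nu\in\mathcal C$, so

$$\max_{\nu\in\mathcal C}\langle\nu,F_\pi\rangle\le kn/\delta.$$

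The left side is continuous in $\pi$. It is therefore at most $2kn/\delta$ at some nearby finite convex combination $\pi'$ of members of $M$. Take $\xi'=(1-\delta)\xi+\delta\pi'$. The first claim follows from $\xi'\ge(1-\delta)\xi$, and the second from (3). ∎

### 2.3 The Hedged Mixture

The next construction is explicit and uses only the forecasts of $\xi$. Each symbol $x$ has a reserve $c_t(x)$, which starts at a constant $c_1(x)=T\ge2k$. Put $\Gamma_t=\sum_x1/c_t(x)$ and

$$\zeta_t(x)=(1-\Gamma_t)\,\xi_t(x)+\frac1{c_t(x)},\qquad c_{t+1}(x)=c_t(x)+2+[x=x_t]\Big(2k-\frac1{\zeta_t(x)}\Big).$$

A reserve grows slowly and pays out the inverse forecast probability when its symbol occurs. A low reserve raises the forecast for that symbol.

If all $c_t(x)\ge2k$, then $\Gamma_t\le\frac12$ and $\zeta_t$ is a probability vector with $1/\zeta_t(x)\le c_t(x)$. Hence all $c_{t+1}(x)\ge2k$. By induction, $\zeta(x_{1:n})=\prod_t\zeta_t(x_t)$ is a well-defined distribution.

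**Theorem 2 (Hedging).** *For every $n$ and every string $x_{1:n}$,*

$$\xi(x_{1:n})\le\Big(1+\frac{4n}T\Big)^k\zeta(x_{1:n}),\qquad\sum_{t=1}^n\frac1{\zeta_t(x_t)}\le k(T+4n).$$

*Consequently $H_n(\zeta)\le H_n+k\ln(1+4n/T)$ and $N_n(\zeta)\le k(T+4n)$.*

Choosing forecasts so that a potential cannot grow is the idea of defensive forecasting [10]. The potential here is $\xi/\zeta$ divided by the product of the reserves.

*Proof.* Summing the update over $x$ and $t$ gives

$$\sum_xc_{n+1}(x)+\sum_{t=1}^n\frac1{\zeta_t(x_t)}=k(T+4n),\tag{4}$$

which proves the second inequality. For the first, let

$$q=1-\frac1{c_t(x_t)\zeta_t(x_t)}=(1-\Gamma_t)\frac{\xi_t(x_t)}{\zeta_t(x_t)}\in[0,1].$$

Then $c_{t+1}(x_t)\ge qc_t(x_t)+2\ge q\,(c_t(x_t)+2)$. Therefore

$$\prod_x\frac{c_{t+1}(x)}{c_t(x)}\ge q\prod_x\Big(1+\frac2{c_t(x)}\Big)\ge q(1+2\Gamma_t)\ge\frac{\xi_t(x_t)}{\zeta_t(x_t)},$$

because $(1-\Gamma)(1+2\Gamma)\ge1$ on $[0,\frac12]$. Multiplying over $t$ gives $\xi(x_{1:n})/\zeta(x_{1:n})\le\prod_x(c_{n+1}(x)/T)$. By (4) and the arithmetic–geometric mean inequality, this is at most $(1+4n/T)^k$. The last two claims follow by taking expectations and using (3). ∎

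## 3 Loss Bounds

### 3.1 Arbitrary Loss Functions

An action $y$ from an arbitrary set $\mathcal Y$ costs $l_{xy}\in[0,\infty]$ when the next symbol is $x$. With $0\cdot\infty=0$, we assume only that

$$f(p)=\min_y\sum_xp_xl_{xy}$$

is attained and finite for every probability vector $p$. Fix a minimizer $y(p)$ and write $S_x(p)=l_{x\,y(p)}$. The loss may depend on $t$ and $x_{<t}$, which we suppress in the notation. It is *static* if it does not.

The scheme $\Lambda_\rho$ plays $y(\rho_t)$. Its excess loss is

$$R_n(\rho)=L_{n\Lambda_\rho}-L_{n\Lambda_\mu}=\sum_{t=1}^n\mathbf E\,r(\mu_t,\rho_t),\qquad r(p,z)=p\cdot S(z)-f(p)\ge0.$$

Call $(z,v)$ a *split* if $v\ne0$ and both $z+v$ and $z-v$ are probability vectors. Define

$$J(z,v)=f(z)-\tfrac12f(z+v)-\tfrac12f(z-v),\qquad\chi(z,v)=\sum_x\frac{v_x^2}{z_x}.$$

Since $f$ is concave, $J\ge0$. Since $|v_x|\le z_x$, we have $0<\chi\le1$. The quantity $J$ is the value per round of knowing which of $z\pm v$ is true. About $1/\chi$ observations are needed to find this out. The *modulus* of the loss is

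$$\boxed{\ \Omega(n,H)=\sup_{(z,v)}\,J(z,v)\,\min\Big\{n,\frac H{\chi(z,v)}\Big\}.\ }\tag{5}$$

For a loss that is not static, the supremum also runs over rounds and histories. The modulus is nondecreasing in both real arguments, and $\Omega(\lambda n,\lambda H)=\lambda\Omega(n,H)$. It is a relative of the Ditzian–Totik modulus of smoothness [11] and of the Hellinger modulus of Donoho and Liu [12].

| Loss | Modulus $\Omega(n,H)$ |
|---|---|
| any loss in $[0,1]$ | at most $\frac12\sqrt{nH}$ |
| logarithmic loss $-\ln y_x$ | at most $H$ |
| power loss $y_x^{1-\gamma}-1$, with $\gamma>1$, $k=2$, $H\le n$ | $\Theta(n^{1-1/\gamma}H^{1/\gamma})$ |

In the last two rows $y$ is a probability vector. The first row follows from $J\le\frac12\|v\|_1\le\frac12\sqrt\chi$. The second follows from $J=\frac12D(z+v\|z)+\frac12D(z-v\|z)\le\chi$. The third is proved in Section 4.

**Theorem 3 (General loss bound).** *Let a sequence over $k$ symbols be drawn from $\mu\in M$. Let $\xi'$ and $\zeta$ be the distributions of Theorems 1 and 2, which do not depend on the loss. For every loss as above, bounded or not,*

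$$\begin{aligned}
\text{(i)}\quad&R_n(\xi)\le16\,\Omega\big(n/w_\mu,\ H_n\big),\\
\text{(ii)}\quad&R_n(\xi')\le16\,\Omega\big(2kn/\delta,\ H_n+\ln\tfrac1{1-\delta}\big),\\
\text{(iii)}\quad&R_n(\zeta)\le16\,\Omega\big(k(T+4n),\ H_n+k\ln(1+4n/T)\big).
\end{aligned}$$

*For losses in $[0,1]$, the bound (1) also holds for $\xi'$ and $\zeta$, with $H_n$ replaced by the second argument of $\Omega$ in (ii) and (iii) respectively.*

Taking $\delta=\frac12$ gives

$$R_n(\xi')\le64k\,\Omega(n,H_n+1)\qquad\text{for all losses and all }\mu\in M.\tag{6}$$

For $n\ge k$, the choice $T=4n$ gives the same bound for $\zeta$ with $128k$ in place of $64k$. The choice $T=2k$ needs no horizon and adds $k\ln(1+2n/k)$ to the relative entropy.

If the loss is static and $f$ is continuous, then $J\to0$ uniformly as $\chi\to0$. Hence $\Omega(n,H)=o(n)$ whenever $H=o(n)$, and the average excess loss vanishes. By (i), this holds even for the uncorrected mixture. The factor $1/w_\mu$ in (i) cannot be dropped, as Theorem 6 will show.

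### 3.2 Proof of Theorem 3

We first prove a bound for one round. Suppose $a,b\ge0$ satisfy $J\le b+a\chi$ for all splits. Let $p,z$ be probability vectors with $K=\max_xp_x/z_x<\infty$. We claim

$$r(p,z)\le8bK+8aD(p\|z).\tag{7}$$

All sums below run over the support of $z$.

**Reduction to splits.** Put $v=p-z$, which we may assume nonzero. Choose the integer $m\ge0$ with $K\le2^m<2K$, and put $\theta=2^{-m}$. Then $\theta p\le z$, so $z+sv$ is a probability vector for $-\theta\le s\le1$. Define

$$g(s)=f(z+sv),\qquad\sigma(s)=\frac{g(s)-g(0)}s.$$

The affine function $s\mapsto(z+sv)\cdot S(z)$ lies above $g$ and equals it at $0$. Comparing at $-\theta$ shows that its slope is at most $\sigma(-\theta)$. Evaluating it at $1$ gives $r(p,z)\le\sigma(-\theta)-\sigma(1)$. Directly from the definitions,

$$\sigma(-\theta)-\sigma(\theta)=\frac2\theta J(z,\theta v),\qquad\sigma(s)-\sigma(2s)=\frac1sJ(z+sv,sv)\quad(0<s\le\tfrac12).$$

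We telescope along $s_j=2^{-j}$, as in the classical proof of Marchaud's inequality [11]:

$$r(p,z)\le\frac2\theta J(z,\theta v)+\sum_{j=1}^m\frac1{s_j}J(z+s_jv,s_jv).$$

The coefficients sum to less than $4\cdot2^m<8K$. With $I(s)=\sum_xv_x^2/(z_x+sv_x)$, the assumption $J\le b+a\chi$ yields

$$r(p,z)\le8bK+a\Big(2\theta I(0)+\sum_{j=1}^ms_jI(s_j)\Big).\tag{8}$$

**Comparison with relative entropy.** The function $s\mapsto D(z+sv\|z)$ vanishes at $0$ together with its derivative, and its second derivative is $I$. Taylor's formula gives

$$D(p\|z)=\int_0^1\phi(s)\,ds,\qquad\phi(s)=(1-s)I(s)=\sum_x\frac{v_x^2}{z_x+\frac s{1-s}p_x}.\tag{9}$$

The function $\phi$ is nonincreasing and $s_j\le\frac12$, so

$$s_jI(s_j)\le2s_j\phi(s_j)\le4\int_{s_j/2}^{s_j}\phi.$$

For $0\le s\le\theta/2$ we have $\frac s{1-s}p\le\theta p\le z$, so $\phi(s)\ge I(0)/2$. Hence

$$2\theta I(0)\le8\int_0^{\theta/2}\phi.$$

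These intervals of integration do not overlap. The bracket in (8) is thus at most $8D(p\|z)$, which proves (7).

**Summation.** Let $N\ge N_n(\rho)$ and $H\ge H_n(\rho)$ be finite. If $H=0$, then $\rho_t=\mu_t$ almost surely and $R_n(\rho)=0$. Otherwise, (5) shows that $J\le b+a\chi$ holds with $b=\Omega(N,H)/N$ and $a=\Omega(N,H)/H$. Apply (7) with $p=\mu_t$ and $z=\rho_t$, take expectations, and sum over $t$:

$$R_n(\rho)\le8bN+8aH=16\,\Omega(N,H).$$

Now (2), Theorem 1 and Theorem 2 give (i), (ii) and (iii).

For the last claim, note that $\xi'$ is a mixture containing $\mu$. On strings of length $n$ so is $\zeta$, since it dominates a positive multiple of $\mu$. Thus (1) applies to each with its own relative entropy, and the right side of (1) increases with $H_n$. ∎

### 3.3 Lower Bounds

For a static loss and an integer $d\ge1$, define

$$R^*(n,d)=\sup_{|M|\le2^d}\ \inf_\Lambda\ \max_{\mu\in M}\,(L_{n\Lambda}-L_{n\Lambda_\mu}).$$

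Here $\Lambda$ ranges over all schemes that act on the past symbols. They may be randomized and may be tailored to $M$, $n$ and the loss.

**Theorem 4 (Lower bounds).**

*(i) For every static loss and all $n,d\ge1$, we have $R^*(n,d)\ge\frac1{16}\Omega(n,d)$.*

*(ii) For all $k$ and $n$ there are a static loss and a finite class on which every deterministic scheme has worst-case excess loss at least $k\sup_H\Omega(n,H)$.*

*(iii) There is a weighted class of binary distributions with the following property. Suppose $C\ge2$, $u_n\ge0$, and one $\rho$ satisfies $R_n(\rho)\le C\,\Omega(n,d_\mu+u_n)$ for all $n$, all $\mu\in M$ and all static losses. Then $u_n\ge(\ln n)/(2C^2)-\ln2$.*

If $w_\mu\ge2^{-d}$, then part (i) and Theorem 3(ii) with $\delta=\frac12$ give

$$R_n(\xi')\le16\,\Omega(4kn,2d)\le1024\,k\,R^*(n,d).$$

So a single Bayes mixture is minimax optimal for all static losses, within a factor that does not depend on the loss. Part (ii) shows that the factor $k$ in (6) is needed. Part (iii) shows that a term of order $\ln n$ is needed when the horizon is unknown.

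*Proof.* (i) We use the method of Le Cam and Assouad [13]. Fix a split $(z,v)$ and put $B=\lceil1/(8\chi)\rceil$. For $e\in\{-1,1\}^d$, let $\mu_e$ draw independent symbols. It uses $z+e_iv$ in the $i$-th block of $B$ rounds, and $z$ after the last block. Choose $e$ uniformly at random.

Consider a round in block $i$ that is preceded by $j<1/(8\chi)$ symbols of this block. Let $P_\pm$ be the two possible laws of these symbols. Condition on the earlier blocks and on the coins of the scheme, which are independent of $e_i$ and of the current block. The action is then a function of the $j$ symbols.

The excess losses of any action under $z+v$ and $z-v$ are nonnegative and sum to at least $2J$. The expected excess in this round is therefore at least $J\sum\min(P_+,P_-)$. We have

$$\beta:=\sum_x\sqrt{z_x^2-v_x^2}\ge1-\chi.$$

Le Cam's inequality $1-\sum\min(P,Q)\le\big(1-(\sum\sqrt{PQ})^2\big)^{1/2}$ now gives

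$$1-\sum\min(P_+,P_-)\le\sqrt{1-\beta^{2j}}\le\sqrt{2j\chi}\le\tfrac12.$$

Each of the first $\min\{n,dB\}\ge\frac18\min\{n,d/\chi\}$ rounds thus contributes at least $J/2$, and no round contributes a negative amount. Some $e$ is at least as bad as the average. Take the supremum over splits.

(ii) Let $\mathcal Y=\mathcal X$ and $l_{xy}=[x=y]$. Then $J\le f\le1/k$, so $\Omega(n,H)\le n/k$. Let $M$ contain one deterministic sequence for each string of length $n$. For any deterministic scheme, one of these has $x_t=y_t$ in all $n$ rounds. The scheme loses $n$ on it, while $\Lambda_\mu$ loses nothing.

(iii) Let $M$ consist of $0^\infty$, with weight $\frac12$, and the sequences $0^{j-1}10^\infty$ for $j\ge1$. Fix $n$ and consider two actions: insuring always costs $\eta=1/(2Cn)$, and not insuring costs $x$. Then $f\le\eta$, so the assumed bound is at most $Cn\eta=\frac12$.

If $\rho(1\mid0^{n-1})<\eta$, then $\Lambda_\rho$ does not insure in round $n$ of $0^{n-1}10^\infty$. Its excess loss is then at least $1-\eta>\frac12$, a contradiction. Hence $\rho(1\mid0^{t-1})\ge1/(2Ct)$ for every $t$.

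The excess logarithmic loss of $\rho$ on $0^n$ is therefore at least $(\ln n)/(2C)$. By assumption it is at most $C(\ln2+u_n)$. ∎

### 3.4 Losses of Logarithmic Growth

The bound (1) involves $L_{n\Lambda_\mu}$ but not $n$. We now ask which unbounded losses allow a bound of this form. Write $\ln^+=\max\{\ln,0\}$. Call a loss *$\tau$-logarithmic* if $f$ is continuous and

$$S_x(z)\le S_x(z')+\tau\Big(1+\ln^+\frac{z'_x}{z_x}\Big)\qquad\text{for all }z,z'\text{ and all }x\text{ with }z_x>0.\tag{10}$$

Every loss with values in $[0,\tau]$ qualifies, and so does $\tau$ times the logarithmic loss. No smoothness is required.

**Theorem 5 (Logarithmic growth).**

*(i) If the loss is $\tau$-logarithmic in every round and $H=H_n(\rho)<\infty$, then*

$$R_n(\rho)\le112\,\tau H+10\sqrt{\tau L_{n\Lambda_\mu}H}.$$

*(ii) Let $k=2$, and let the loss be static with $\min_yl_{xy}=0$ for both $x$. If $R_n(\xi)\le C\big(d_\mu+\sqrt{L_{n\Lambda_\mu}d_\mu}\big)$ for all $M$, $w$, $\mu$ and $n$, then the loss is $6C$-logarithmic.*

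The normalization in (ii) changes neither the decisions nor the excess loss. For normalized static losses on binary sequences, $\Lambda_\xi$ thus obeys (1) up to a constant factor exactly when the loss is $\tau$-logarithmic for some $\tau$.

*Proof.* (i) Fix $p,z$ with $D=D(p\|z)<\infty$, and work on the support of $z$. Put

$$v=p-z,\qquad z'=\tfrac12(z+p),\qquad\Delta=S(z)-S(z'),\qquad A=p\cdot S(z).$$

Optimality of the two actions gives $z\cdot\Delta\le0\le z'\cdot\Delta$. Hence $0\le p\cdot\Delta\le v\cdot\Delta$, and in particular $p\cdot S(z')\le A$.

Let $\bar\Delta$ be $\Delta$ clipped to $[-\tau,\tau]$. By (10), $|\Delta_x-\bar\Delta_x|\le\tau|\ln(z'_x/z_x)|$. This logarithm has the sign of $v_x$, so (9) gives

$$v\cdot(\Delta-\bar\Delta)\le\tau\sum_xv_x\ln\frac{z'_x}{z_x}=\tau\int_0^{1/2}I(s)\,ds\le2\tau D.$$

Next put $e_x=\sqrt{p_x}-\sqrt{z_x}$. Then $v_x=2\sqrt{p_x}\,e_x-e_x^2$, and $\sum_xe_x^2\le D$ by the standard comparison of Hellinger distance and relative entropy [13]. Also

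$$\sum_xp_x\bar\Delta_x^2\le\tau\,p\cdot\big(S(z)+S(z')\big)\le2\tau A.$$

Cauchy–Schwarz gives $v\cdot\bar\Delta\le\sqrt{8\tau AD}+\tau D$. Altogether,

$$0\le p\cdot S(z)-p\cdot S(z')\le3\tau D+\sqrt{8\tau AD}.\tag{11}$$

Apply (11) successively to $z^{(j)}=2^{-j}z+(1-2^{-j})p$ for $j\ge0$. By convexity, $D(p\|z^{(j)})\le2^{-j}D$. The numbers $A_j=p\cdot S(z^{(j)})$ are nonincreasing, and $(1-2^{-j})A_j\le f(z^{(j)})\to f(p)$. Summing the two geometric series, with $\sqrt8/(1-2^{-1/2})<10$, yields

$$r(p,z)\le6\tau D+10\sqrt{\tau AD}.$$

Put $h=\tau H$. Summation over the rounds and Cauchy–Schwarz give

$$L_{n\Lambda_\rho}-L_{n\Lambda_\mu}\le6h+10\sqrt{hL_{n\Lambda_\rho}}.$$

Thus $\sqrt{L_{n\Lambda_\rho}}\le5\sqrt h+\sqrt{L_{n\Lambda_\mu}+31h}$. Substituting this back proves (i), since $56+10\sqrt{31}<112$.

(ii) Take $n=1$ and the two constant sequences, with weights $z_0$ and $z_1$. The hypothesis gives $S_x(z)\le C\ln(1/z_x)$. So the concave function $f$ lies between $0$ and $C$ times the Shannon entropy, and is continuous.

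Identify $z$ with $s=z_1>0$. For $s'\le\min\{2s,\frac12\}$,

$$sS_1(s)\le f(s)\le sS_1(s')+S_0(s')\le sS_1(s')+2Cs'\le s\,\big(S_1(s')+4C\big).$$

If $s\ge\frac12$, then $S_1(s)\le C$ and (10) is immediate. If $s<\frac12$ and $s'$ is arbitrary, we reach $\min\{s',\frac12\}$ from $s$ in at most $1+\ln^+(s'/s)/\ln2$ steps of the displayed kind. When $s'>\frac12$ we finish with $S_1(\frac12)\le C$. Hence

$$S_1(s)\le S_1(s')+5C+\frac{4C}{\ln2}\ln^+\frac{s'}s.$$

This gives (10) for $x=1$ with $\tau=6C$. The case $x=0$ is symmetric. ∎

## 4 Application to Games of Chance

### 4.1 A Risk-Averse Gambler

In each round a gambler divides one unit of money into stakes $(y_0,y_1)$ on a binary outcome and receives $2y_{x_t}$. The utility of the return has constant relative risk aversion $\gamma>1$. Up to an affine change of scale, the loss is

$$l_{xy}=y_x^{1-\gamma}-1.$$

It is unbounded, so the time-to-win theorem of [2] does not apply. For $\gamma=2$ it is the exponential loss used in boosting.

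Equal stakes amount to not betting. The average expected gain of a scheme over not betting is

$$\bar p_{n\Lambda}=2^{\gamma-1}-1-L_{n\Lambda}/n.$$

The scheme is in the winning zone when this is positive.

### 4.2 Time to Win

**Theorem 6 (Time to win).** *For this game the following hold, with constants that depend only on $\gamma$.*

*(i) $\Omega(n,H)\le C\,n^{1-1/\gamma}H^{1/\gamma}$, and this order is exact for $0<H\le n$.*

*(ii) Let $\rho$ be $\xi'$ with $\delta=\frac12$, or $\zeta$ with $T=4n$. If $\bar p_{n\Lambda_\mu}>0$ and $n>C(d_\mu+1)/\bar p_{n\Lambda_\mu}^{\,\gamma}$, then $\bar p_{n\Lambda_\rho}>0$.*

*(iii) For every $n\ge2$ and $0<w<1$ there is a two-element class with $w_\mu=w$ and*

$$L_{n\Lambda_\mu}\le C\,n^{1-1/\gamma},\qquad L_{n\Lambda_\xi}\ge\tfrac12\big((n/w)^{1-1/\gamma}-1\big).$$

In (iii) the informed gambler is in the winning zone once $n$ exceeds a constant. The uncorrected mixture is still outside it whenever $n\le2^{-\gamma^2}e^{(\gamma-1)d_\mu}$.

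*Proof.* Put $\alpha=1/\gamma$. Let $s$ be the probability of the symbol $1$, and let $Z=s^\alpha+(1-s)^\alpha\in[1,2]$. The optimal stake is $y_1=s^\alpha/Z$, and

$$f(s)=Z^\gamma-1=O(s^\alpha),\qquad-f''(s)=(1-\alpha)Z^{\gamma-2}\big(s(1-s)\big)^{\alpha-2}.$$

(i) By symmetry, consider a split $s\pm v$ with $0<v\le s\le\frac12$. Then $v^2/s\le\chi\le2v^2/s$.

If $v\le s/2$, the formula for $f''$ gives $J=\Theta(v^2s^{\alpha-2})$, and

$$v^2s^{\alpha-2}=(v^2/s)^\alpha(v/s)^{2-2\alpha}\le\chi^\alpha.$$

If $v>s/2$, then $s<4\chi$ and $J\le f(s)=O(\chi^\alpha)$.

The upper bound now follows from $\min\{n,H/\chi\}\le n^{1-\alpha}(H/\chi)^\alpha$. For the lower bound take $s=H/(2n)$ and $v=s/2$. Then $\chi\le H/n$ and $J=\Theta((H/n)^\alpha)$.

(ii) By (i) and Theorem 3,

$$\bar p_{n\Lambda_\mu}-\bar p_{n\Lambda_\rho}=R_n(\rho)/n=O\big(((d_\mu+1)/n)^\alpha\big).$$

(iii) Let $\mu$ draw independent symbols with $s=1/n$, and let the other member of $M$ be $0^\infty$. Then $L_{n\Lambda_\mu}=nf(1/n)=O(n^{1-\alpha})$.

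While only zeros have appeared, the posterior weight of $\mu$ is at most $w$. So $\xi_t(1)\le w/n$, and the stake on $1$ is at most $(w/n)^\alpha$. The first $1$ therefore costs at least $(n/w)^{1-\alpha}-1$. It occurs within $n$ rounds with probability at least $1-1/e>\frac12$. ∎

## 5 Outlook

### 5.1 General Alphabet

The constants in Theorems 3(i) and 5(i) do not depend on $k$. By Theorem 4(ii), no deterministic scheme satisfies (6) with a constant independent of $k$. An extension of (6) to infinite alphabets will therefore need a restriction on the distributions or losses, or a different kind of scheme.

### 5.2 Prediction with Expert Advice

When the loss is known in advance, the schemes $\Lambda_\nu$ can be combined as experts. Vovk's aggregating algorithm [14] has bounded regret for mixable losses. Haussler, Kivinen and Warmuth [15] identify broad classes of losses with bounded and with square-root regret. The closest earlier result on general unbounded losses is due to Kalnishkan and Vyugin [16], who characterize by a convexity condition the games that allow regret $o(n)$. These algorithms are built from the loss.

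Forecasts that serve many losses at once are studied by Kleinberg, Paes Leme, Schneider and Teng [17] for bounded proper losses. Liu, Luo and Ratliff [18] give simultaneous guarantees that include mixable and bounded proper losses. The power losses of Section 4 are neither bounded nor mixable.

These works treat individual sequences, while our bounds assume $\mu\in M$. Under that assumption, Theorems 3 and 4 give one forecaster with the optimal order for every static nonnegative loss. We know of no earlier result of this kind.

### 5.3 Miscellaneous

We have not optimized the constants. It would also be useful to have optimal bounds in $n$, $L_{n\Lambda_\mu}$ and $H_n$ jointly.

In general, no scheme can keep the form (1). For the power loss with $\gamma=2$ we have $l_{1y}=1/l_{0y}$. A scheme that loses less than $\sqrt n$ on $0^n$ loses less than $1/\sqrt n$ in some round $j$, and hence more than $\sqrt n$ on $0^{j-1}1$. Yet $L_{n\Lambda_\mu}=0$ and $d_\mu=\ln(n+1)$ on the uniformly weighted class of these $n+1$ deterministic sequences.

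## 6 Summary

Universal sequence prediction does not need bounded losses. For every static nonnegative loss on a finite alphabet, the modulus $\Omega$ gives the minimax excess loss up to a factor depending only on the alphabet size. A Bayes mixture with slightly adjusted weights attains it for all losses simultaneously, and so does an explicit online correction of any mixture. Without a correction, the excess loss can grow exponentially with $\ln(1/w_\mu)$. For binary sequences, the original form of Hutter's bound extends precisely to the losses of logarithmic growth.
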